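# HOW FAST MUST A CHAIN BE COOLED?

Claude

*Autonomous unpublished manuscript*

*Evans (1991) proposed a form of chaining for global maximization in which the current importance sampler is multiplied by $f^{1/t_n}$ and refitted by matching moments. We ask which cooling schedules make this work for normal samplers. Let $f$ be smooth and decay at least polynomially, with derivatives of $\log f$ of polynomial growth, and let its nonglobal critical points be nondegenerate with distinct values. The exactly fitted chain finds the global maximum from every start if $\lim t_{n+1}/t_n$ is below an explicit critical ratio, and is trapped from an open set of starts if the limit is above it. So when $f$ has a nonglobal mode it is slow cooling that fails, in contrast with simulated annealing. Cooling that keeps the relative variance of the importance weights bounded also fails. We find the corresponding threshold for samples of size exponential in $1/t_n$, and a necessary and sufficient condition on the schedule for Hölder classes. Equality in the two thresholds is left open.*

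*Key words and phrases.* Chaining, annealing, cooling schedule, moment matching, global optimization.

**1. Introduction.** Suppose that $f:\mathbb R^k\to(0,1]$ has maximum 1 and that we wish to locate $M_f=\{x: f(x)=1\}$. Given temperatures $t_1\ge t_2\ge\cdots\to0$ and a normal density $I_1$, consider the chain

$$\nu_n\propto f^{1/t_n}I_n,\qquad I_{n+1}=\text{the normal density with the mean and covariance of }\nu_n. \tag{1}$$

The basic chain of Evans (1991) fits instead to $f^{1/t_n}I_1$. His extension of a theorem of Pincus (1968) shows that these densities concentrate at a well-separated maximum, whatever the schedule. In his Section 5 he reports faster convergence when $I_1$ is replaced by the latest fit, and remarks that his theory does not cover the change. Recursion (1) is this modified chain with exact normal fitting. For which schedules does it still find $M_f$?

Put $V=-\log f$, $\beta_n=1/t_n$, $B_n=\beta_1+\cdots+\beta_{n-1}$ and $\tau=\liminf t_nB_n$. Call $a\notin M_f$ a *false mode* if $\nabla V(a)=0$ and $H_a=\nabla^2V(a)$ is positive definite. For such a point let $q_a(x)=\frac12(x-a)^TH_a(x-a)$ and

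$$\rho(a)=\sup_{x\ne a}\frac{V(a)-V(x)}{q_a(x)}\in(0,\infty). \tag{2}$$

Roughly speaking, a chain which has settled at $a$ has accumulated the precision $B_nH_a$, so that $\nu_n$ behaves like $\exp\{-\beta_n(V+t_nB_nq_a)\}$. This suggests that it leaves $a$ when $t_nB_n$ drops below $\rho(a)$. Under conditions (A) and (B) of Section 2, we prove that comparing $\tau$ with $\inf_a\rho(a)$ decides global convergence, except at equality. For simulated annealing on a finite space, Hajek (1988) showed that cooling must be slow enough, the critical schedules being logarithmic. Here it must be fast enough, and the critical schedules are geometric.

At constant temperature, (1) is the memoryless mean-field form of consensus-based sampling in its optimization mode; see Carrillo, Hoffmann, Stuart and Vaes (2022). They prove convergence to the optimum for quadratic $V$ and for a class of convex $V$ in one dimension. They also find empirically that adapting the temperature helps, and ask for an analysis. Other results concern safeguarded relatives of (1). Hu, Fu and Marcus (2007) and Dragomir, Portier and Priser (2026) mix the initial density into the sampler. Andrieu, Chopin, Fincato and Gerber (2024) and Yi, Pan, Shi and Qu (2026) prescribe its spread. We know of no earlier global convergence theorem or cooling threshold for (1) with multimodal $f$. Our descent inequality is the EM argument, used for such updates by Dayan and Hinton (1997). The idea that a long proximal step escapes local minima appears in Heaton, Wu Fung and Osher (2024). The difficulty in (1) is that the fitted covariance sets the length of that step and may become singular.

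Section 2 identifies the possible limits of the chain. Section 3 constructs traps and gives the threshold. Section 4 treats moments estimated by sampling, and Section 5 treats nonsmooth $f$. Section 6 contains an example.

**2. Where the chain can end.** Let $I_n$ have mean $m_n$ and covariance $C_n=P_n^{-1}$, and put $h_n(x)=\frac12(x-m_n)^TP_n(x-m_n)$. Write $E_n$ for expectation under $\nu_n$ and $\bar H_n=E_n\nabla^2V$. We say that the chain *succeeds* if $E_nV\to0$. Symmetric matrices are ordered in the usual way, and $c,K$ denote positive constants which may change from line to line. We use two conditions.

(A) $f(x)=O(|x|^{-c})$ as $|x|\to\infty$ for some $c>0$, and $V$ is $C^3$ with third derivatives of at most polynomial growth.

(B) The critical points of $V$ outside $M_f$ are nondegenerate and have distinct values.

The first part of (A) gives

$$1+|x|\le Ke^{KV(x)}. \tag{3}$$

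We also need an identity. Let $I$ be normal with mean $m$ and precision $P$, let $0<\theta\le1$, and write $f^\beta I^\theta\propto e^{-U}$. Suppose this density has mean $m_+$ and covariance $C_+=P_+^{-1}$. Integration by parts gives

$$E\nabla U=0,\qquad E[\nabla U(x-m_+)^T]=\mathrm{Id},\qquad E[\nabla U\nabla U^T]=J:=\theta P+\beta E\nabla^2V.$$

Hence, for any symmetric matrix $A$,

$$\operatorname{Cov}(\nabla U-Ax)=J-P_++(A-P_+)C_+(A-P_+). \tag{4}$$

The choice $A=P_+$ gives the Cramér–Rao inequality $P_+\le J$.

THEOREM 1. *Assume* (A) *and* (B). *From any start, either the chain* (1) *succeeds or there is a false mode $a$ with $\rho(a)\le\tau$ and $E_n|V-V(a)|\to0$.*

PROOF. Let $F_n=-t_n\log\int f^{\beta_n}I_n\ge0$, so that $\nu_n=e^{-\beta_n(V-F_n)}I_n$. Let $D_n=\mathrm{KL}(I_{n+1},I_n)$, where $\mathrm{KL}(g,I)=\int g\log(g/I)$. By Jensen's inequality, $F_n\le\int Vg+t_n\mathrm{KL}(g,I_n)$ for every density $g$, with equality at $g=\nu_n$. Since $\log(I_{n+1}/I_n)$ is quadratic, $\mathrm{KL}(\nu_n,I_n)=\mathrm{KL}(\nu_n,I_{n+1})+D_n$. Therefore

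$$F_{n+1}\le E_nV+t_n\mathrm{KL}(\nu_n,I_{n+1})=F_n-t_nD_n. \tag{5}$$

Thus $F_n$ decreases to some $v\ge0$ and $\sum t_nD_n<\infty$. From $E_ne^{\beta_n(V-F_n)}=1$ we get $E_nV\le F_n$, and $E_ne^{jV}\le e^{jF_n}$ for $0<j\le\beta_n$. By (3), each moment of $\nu_n$ is bounded in $n$. In particular, $m_n$ and $C_n$ are bounded.

Now fix $x$ and consider the ellipsoid $\{x+C_n^{1/2}y:|y|\le t_n\}$. By symmetry its $I_n$-probability is at least $ct_n^ke^{-h_n(x)}$, and on it $V\le V(x)+O(t_n)$. So, uniformly for $x$ in compact sets,

$$F_n\le V(x)+t_nh_n(x)+o(1). \tag{6}$$

Applying (6) at step $n+1$ on the compact set $\{V\le v\}$ gives $(v-V)^+\le t_{n+1}h_{n+1}+o(1)$. Since $E_nh_{n+1}=k/2$ and $E_nV\le F_n$, it follows that $E_n|V-v|\to0$.

We next control the gradient. Put $p_n=\operatorname{tr}P_n$, $\delta=m_{n+1}-m_n$ and $R=P_n^{1/2}C_{n+1}P_n^{1/2}$. Then

$$2D_n=\delta^TP_n\delta+\sum(r-1-\log r),$$

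where the sum is over the eigenvalues of $R$. Since $r-1-\log r\ge(r-1)^2/(2+2r)$, each eigenvalue satisfies $r+r^{-1}-2\le4D_n(1+r^{-1})$. Taking $\theta=1$ and $A=P_n$ in (4), we obtain

$$\begin{aligned}\beta_n^2\operatorname{Cov}(\nabla V)&=\beta_n\bar H_n+P_n-P_{n+1}+P_n^{1/2}(R+R^{-1}-2\,\mathrm{Id})P_n^{1/2}\\&\le\beta_n\bar H_n+P_n-P_{n+1}+4D_n(P_n+P_{n+1}).\end{aligned}$$

Also $\beta_nE_n\nabla V=-P_n\delta$ and $|P_n\delta|^2\le2D_np_n$. Take traces and use $t_{n+1}\le t_n$ to get

$$\beta_nE_n|\nabla V|^2\le\operatorname{tr}\bar H_n+(t_np_n-t_{n+1}p_{n+1})+6t_nD_n(p_n+p_{n+1}). \tag{7}$$

The $\bar H_n$ are bounded and $P_{n+1}\le P_n+\beta_n\bar H_n$, so $p_n+p_{n+1}=O(B_{n+1})$. Sum (7) over the first $n$ steps. The first terms contribute $O(n)=o(B_{n+1})$, the second telescope to at most $t_1p_1$, and the third contribute $o(B_{n+1})$ by Kronecker's lemma. Hence the mixtures $\bar\nu_n=B_{n+1}^{-1}\sum_{i\le n}\beta_i\nu_i$ satisfy

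$$\int(|V-v|+|\nabla V|^2)\,d\bar\nu_n\to0.$$

If $v=0$ the chain succeeds. Otherwise, by tightness and (B), $\bar\nu_n$ converges weakly to the point mass at the unique critical point $a$ with $V(a)=v$. As the moments are bounded,

$$P_n\le P_1+\sum_{i<n}\beta_i\bar H_i=B_n(H_a+o(1)).$$

Thus $H_a\ge0$, and $a$ is a false mode.

Finally, suppose $\tau<\infty$ and pass to a subsequence on which $t_nB_n\to\tau$. Since $\nu_n\le(1+t_nB_n)\bar\nu_n$, we have $m_{n+1}\to a$ along it. Moreover $t_nP_n\le\tau H_a+o(1)$ and $t_n\delta^TP_n\delta\le2t_nD_n\to0$. The triangle inequality gives $\limsup t_nh_n(x)\le\tau q_a(x)$. By (6), $V(a)\le V(x)+\tau q_a(x)$ for every $x$, which says that $\rho(a)\le\tau$. □

**3. Traps and the critical cooling rate.** The chain commutes with affine changes of coordinates, so in studying a false mode we may take $a=0$ and $H_a=\mathrm{Id}$. For a fixed $\varepsilon\in(0,1/2)$, let $\mathcal N(b)$ be the open set of normal densities with

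$$\|P-b\,\mathrm{Id}\|<\varepsilon b,\qquad |Pm|<b^{1/2}.$$

Its members have $m=O(b^{-1/2})$ and covariance $O(1/b)$. The parameter $\theta$ below is needed in Section 4.

LEMMA 2. *Assume* (A), *and let $0$ be a critical point with $\nabla^2V(0)=\mathrm{Id}$ and $V(x)\ge V(0)-\rho|x|^2/2$ for all $x$. Fix $\rho,\lambda>0$ and $\theta\in(0,1]$ with $\theta(1-\varepsilon)>\rho/\lambda$. For $b$ large, $I\in\mathcal N(b)$ and $0<\beta\le b/\lambda$, the normal fit to $f^\beta I^\theta$ satisfies*

$$P_+=\theta P+\beta\,\mathrm{Id}+O(\beta b^{-1/2}),\qquad P_+m_+=\theta Pm+O(\beta/b), \tag{8}$$

*uniformly in $I$ and $\beta$. For $b$ large, any normal density satisfying* (8) *belongs to $\mathcal N(\theta b+\beta)$.*

PROOF. We have $U(x)-U(0)=\beta(V(x)-V(0))+\theta x^TPx/2-\theta m^TPx$. With $y=b^{1/2}x$, the hypotheses give

$$U(x)-U(0)\ge c|y|^2-K\ \text{ for all }y,\qquad U(x)-U(0)=O(1)\ \text{ for bounded }y. \tag{9}$$

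So $E|x|^j=O(b^{-j/2})$ for each $j$. Taylor's theorem and (A) now give $E\nabla^2V=\mathrm{Id}+O(b^{-1/2})$ and $E|\nabla V-x|^2=O(b^{-2})$. By (4) with $A=\theta P+\beta\,\mathrm{Id}$,

$$0\le J-P_+\le\beta^2\operatorname{Cov}(\nabla V-x)=O(\beta/b),$$

which proves the first part of (8). The equation $E\nabla U=0$ reads $(\theta P+\beta\,\mathrm{Id})m_+=\theta Pm+O(\beta/b)$. Since $m_+=O(b^{-1/2})$, the second part follows.

Put $b_+=\theta b+\beta$. For large $b$, (8) gives $\|P_+-b_+\mathrm{Id}\|<\theta\varepsilon b+\varepsilon\beta=\varepsilon b_+$. Also $b_+^{1/2}-\theta b^{1/2}\ge\beta/(2b_+^{1/2})\ge c\beta b^{-1/2}$, which exceeds the error $O(\beta/b)$. Hence $|P_+m_+|<b_+^{1/2}$. □

THEOREM 3. *Assume* (A), *and let $a$ be a false mode with $\rho(a)<\tau$. Then for a nonempty open set of starts, the chain* (1) *has $m_n\to a$ and $C_n\to0$.*

PROOF. Take $\theta=1$, $\rho=\rho(a)$, $\lambda\in(\rho,\tau)$ and $\varepsilon$ small. Let $b_n=b_1+B_n$, with $b_1$ so large that Lemma 2 applies and $b_n\ge\lambda\beta_n$ for every $n$. If $I_1\in\mathcal N(b_1)$, then $I_n\in\mathcal N(b_n)$ for all $n$, and $b_n\to\infty$. □

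The two theorems combine to give the threshold.

COROLLARY 4. *Assume* (A) *and* (B), *and that $f$ has a false mode. Put $\rho^*=\inf_a\rho(a)$ and $\alpha^*=\rho^*/(1+\rho^*)$. The chain* (1) *succeeds from every start if $\tau<\rho^*$, and fails from a nonempty open set of starts if $\tau>\rho^*$. When $t_{n+1}/t_n\to\alpha$, these cases are $\alpha<\alpha^*$ and $\alpha>\alpha^*$.*

PROOF. For the last statement, $t_{n+1}B_{n+1}=(t_{n+1}/t_n)(t_nB_n+1)$, so $\tau=\alpha/(1-\alpha)\in[0,\infty]$. □

Temperatures are often chosen adaptively so as to keep the importance weights $\nu_n/I_n$ under control. Their second moment is $\int\nu_n^2/I_n$, the reciprocal of the limiting effective sample fraction. The next result shows that such control makes every false mode a trap, however lenient the bound.

COROLLARY 5. *Assume* (A), *let $a$ be a false mode and let $L<\infty$. There is a nonempty open set of starts with the following property. However the temperatures in* (1) *are chosen, if $\sum\beta_n=\infty$ and $\int\nu_n^2/I_n\le L$ for all $n$, then $m_n\to a$ and $C_n\to0$.*

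PROOF. Take $\theta=1$, $\rho=\rho(a)$, $\lambda=3\rho/2$ and $\varepsilon=1/10$. For $I\in\mathcal N(b)$ put $Z(\beta)=\int e^{-\beta(V-V(0))}I$. The second moment of the weights is $Z(2\beta)/Z(\beta)^2$, which is nondecreasing in $\beta$ because $\log Z$ is convex.

At $\beta=b/\lambda$, (9) gives $Z(\beta)=O(1)$. By (2), there is a fixed ball, bounded away from $0$, on which $V(0)-V(x)>0.9\rho|x|^2/2$. On this ball

$$2\beta(V(0)-V(x))-x^TPx/2+m^TPx\ge(1.2-1.1)b|x|^2/2-b^{1/2}|x|.$$

So $Z(2\beta)\ge e^{cb}$ for large $b$, and the bound $L$ forces $\beta<b/\lambda$. For $b_1$ large, Lemma 2 and induction now show that $I_1\in\mathcal N(b_1)$ implies $I_n\in\mathcal N(b_1+B_n)$ for all $n$. □

**4. Chaining with finite samples.** Exact integration can detect a distant region of tiny probability, while a sample may miss it. We now find what sampling costs. We also admit the second parameter of Evans's family $f^{1/t}I^{1/u}$.

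Fix $1\le u<\infty$ and put $\theta=1/u$. At step $n$, draw $N_n>k$ independent points from $I_n$. In this section $\nu_n$ is the probability measure giving them masses proportional to $f^{\beta_n}I_n^{\theta-1}$, and $I_{n+1}$ is the normal density with the mean and covariance of $\nu_n$. We assume

(C) $t_{n+1}/t_n\to\alpha\in(0,1]$, $\ \sum t_n\log(1/t_n)<\infty$ and $t_n\log N_n\to s\in(0,\infty)$.

Put $\kappa=\alpha/(1-\theta\alpha)$, which is infinite only if $\alpha=u=1$. Let $\rho(a,r)$ be the supremum in (2) restricted to $q_a(x)\le r$. It is continuous in $r>0$, since the ratio in (2) is continuous and tends to $-1$ as $x\to a$.

Write the sample points as $x=m_n+C_n^{1/2}z$, so that $h_n=|z|^2/2$. The $z$'s form an array of independent vectors with the standard normal law $\Phi$.

LEMMA 6. *Assume* (C), *let $0<s'<s<s''$ and put $c_0=(s-s')/(2k+4)$. The probabilities that the following statements fail at step $n$ are summable.*

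(i) *Every sample point has $|z|^2/2\le s''\beta_n$.*

(ii) *The sample average of $e^{|z|^2/2}$ is at most $\beta_n^{k+1}$.*

(iii) *In a grid of side $e^{-c_0\beta_n}$, each cube $Q$ meeting $\{|z|^2/2\le s'\beta_n\}$ contains $N_n\Phi(Q)$ points, up to a relative error of at most $e^{-c_0\beta_n}$.*

PROOF. By a union bound, (i) fails with probability at most $e^{-c\beta_n}$ for large $n$. The expectation of $e^{|z|^2/2}$ truncated as in (i) is $O(\beta_n^{k/2})$, so by Markov's inequality (ii) fails with probability $O(t_n)$. In (iii) there are $e^{(kc_0+o(1))\beta_n}$ cubes, each with expected count at least $e^{(s-s'-kc_0-o(1))\beta_n}$. Chebyshev's inequality bounds the total failure probability by $e^{-(2c_0-o(1))\beta_n}$. □

Regard $U=\beta_nV+\theta|z|^2/2$ as a function of $z$. Let $w=\exp(-U+|z|^2/2)$, let $Z_n$ be its sample average, and let $\mu_n=w\Phi/Z_n$. Thus $\mu_n$ has density proportional to $e^{-U}$, though its mass need not be 1.

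Suppose that (iii) holds and $|m_n|+\|C_n\|\le e^{o(\beta_n)}$. Let $\phi$ vanish outside $\{|z|^2/2\le s'\beta_n\}$ and have supremum and Lipschitz constant at most $e^{o(\beta_n)}$. Then

$$E_n\phi=\int\phi\,d\mu_n+O(e^{-c_0\beta_n/2}). \tag{10}$$

Indeed, by (A), both $\log w$ and $\phi$ vary by at most $\zeta=e^{-(c_0-o(1))\beta_n}$ on each cube in (iii). The contributions of a cube $Q$ to the two sides therefore differ by $\nu_n(Q)e^{o(\beta_n)}\zeta$ at most, and we sum over $Q$.

THEOREM 7. *Assume* (A), (B), (C) *and $\kappa<\infty$. From any start, with probability one, either the sampled chain succeeds or $\nu_n$ converges weakly to the point mass at a false mode $a$ with $\rho(a,s/\kappa)\le\kappa/u$.*

PROOF. We work on the event of probability one on which, for all rational $s',s''$, statements (i)–(iii) hold for large $n$. By (i), the quantity $1+|m_n|+\|C_n\|^{1/2}$ grows by a factor of at most $K\beta_n^{1/2}$ at step $n$. Its logarithm is therefore $O(n\log\beta_n)$. This is $o(\beta_n)$, because $t_n\log\beta_n$ is summable and eventually monotone. So (10) is available.

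Put $F_n=-t_n\log Z_n+(k+1)t_n\log\beta_n$. By (ii),

$$E_n\exp\{\beta_n(V-F_n)+\theta h_n\}\le1. \tag{11}$$

Hence $F_n\ge0$, and (3) and Jensen's inequality give $\log^+\|C_{n+1}\|=O(1+F_n)$.

Fix $s'<s$ and let $h_n(x)\le s'\beta_n$. In $z$-coordinates, take the ball about $x$ of radius $r=t_n(2+|x|+\|C_n\|)^{-K}$. For $K$ large, $\beta_nV$ and $h_n$ vary by $O(1)$ on it. As $r=e^{-o(\beta_n)}$, statement (iii) for a slightly larger $s'$ puts at least $cN_nr^ke^{-h_n(x)}$ points in the ball. Thus $Z_n\ge cr^ke^{-\beta_nV(x)-\theta h_n(x)}$. Bounding $\log(1/r)$ by means of (3), we obtain

$$F_n\le V(x)+\theta t_nh_n(x)+O\big(t_n[\log\beta_n+V(x)+F_{n-1}]\big). \tag{12}$$

Under $\nu_{n-1}$, the event $h_n>k$ has probability at most $1/2$. By (11), the event $V>F_{n-1}+t_{n-1}$ has probability at most $1/e$. Using a point outside both events in (12) gives

$$F_n\le(1+O(t_n))F_{n-1}+O(t_n\log\beta_n).$$

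By (C), $F_n$ converges to a finite limit $v$. By (11) and (3), each moment of $\nu_n$ is then bounded.

The event $h_{n+1}\le\beta_{n+1}^{1/2}$ has $\nu_n$-probability tending to 1, and on it (12) gives $V\ge v-o(1)$. On the other hand, (11) gives $E_nV+\theta t_nE_nh_n\le F_n$. Therefore

$$E_n|V-v|\to0,\qquad t_nE_nh_n\to0.$$

We now derive a Cramér–Rao inequality for the discrete measure $\nu_n$. Let $\chi=\psi(t_n|z|^2/2)$, where $\psi$ is smooth, takes values in $[0,1]$, equals 1 on $[0,s/4]$ and vanishes beyond $s/2$. Then $\omega=E_n\chi^2\to1$ and $|\nabla\chi|^2+\|\nabla^2\chi\|=O(t_n)$. Put $\xi=\chi\nabla U-2\nabla\chi$, the derivatives of $U$ and $\chi$ being taken in $z$. Integration by parts gives

$$\begin{gathered}\int\chi\xi\,d\mu_n=0,\qquad\int\chi\xi z^T\,d\mu_n=\mathrm{Id}\int\chi^2\,d\mu_n,\\ \int\xi\xi^T\,d\mu_n=\int(\chi^2\nabla^2U+2\nabla\chi\nabla\chi^T-2\chi\nabla^2\chi)\,d\mu_n.\end{gathered} \tag{13}$$

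By (10), these identities hold for $\nu_n$ with exponentially small errors. In particular,

$$J:=E_n\xi\xi^T=\theta\omega\,\mathrm{Id}+\beta_nC_n^{1/2}E_n[\chi^2\nabla^2V]C_n^{1/2}+O(t_n),$$

where $E_n[\chi^2\nabla^2V]=\bar H_n+o(1)$. Since $E_nz=O(\beta_n^{1/2})$, the matrix $M=E_n[\chi\xi(z-E_nz)^T]$ differs from $\omega\,\mathrm{Id}$ by an exponentially small amount.

The covariance of $z$ is $R=P_n^{1/2}C_{n+1}P_n^{1/2}$, and the Cauchy–Schwarz inequality gives $MR^{-1}M^T\le J$. As $\|J\|=O(\beta_n)$, we get $R^{-1}\le\omega^{-2}J+o(1)$. Multiplying on both sides by $P_n^{1/2}$ yields

$$P_{n+1}\le(\theta+o(1))P_n+\beta_n(\bar H_n+o(1)). \tag{14}$$

Since $\theta\alpha<1$, it follows that $t_nP_n$ is bounded.

Next, $\beta_n\chi\nabla V=P_n^{1/2}(\xi+2\nabla\chi-\theta\chi z)$. The three terms on the right have mean squares $O(\beta_n)$, $O(1)$ and $O(\beta_nE_nh_n)=o(\beta_n^2)$. Hence $E_n[\chi^2|\nabla V|^2]\to0$, and every weak limit of $\nu_n$ is carried by the critical points at level $v$.

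If $v=0$ the chain succeeds. Otherwise, by (B), $\nu_n$ converges to the point mass at one critical point $a$, and $m_n\to a$, $\bar H_n\to H_a$. Iterating (14) gives $t_nP_n\le\kappa H_a+o(1)$, so $a$ is a false mode. If $\kappa q_a(x)<s$, then (12) applies to $x$ for large $n$ and gives $V(a)\le V(x)+\theta\kappa q_a(x)$. By continuity, $\rho(a,s/\kappa)\le\theta\kappa$. □

With sampling, a trap can be entered from anywhere.

THEOREM 8. *Assume* (A) *and* (C). *Let $a$ be a false mode, and suppose that $\kappa=\infty$ or $\rho(a,s/\kappa)<\kappa/u$. Then from every start, with positive probability, the sampled chain has $m_n\to a$ and $C_n\to0$.*

PROOF. Take $a=0$ and $H_a=\mathrm{Id}$. Define $b_1=1$ and $b_{n+1}=\theta b_n+\beta_n$. Then $t_nb_n\to\kappa$ and $b_n\le1+n\beta_n=e^{o(\beta_n)}$.

If $\kappa<\infty$, choose $r'>r>s/\kappa$ and $\rho\in(0,\theta\kappa)$ with $\rho(a,r')\le\rho$. Let $\tilde V$ be a pointwise convex combination of $V$ and $V(0)+|x|^2/2$, with smooth coefficients, equal to the former on $\{q_a\le r\}$ and to the latter outside $\{q_a\le r'\}$. If $\kappa=\infty$, put $\tilde V=V$, $\rho=\rho(a)$ and $r=\infty$. In either case Lemma 2 applies to $\tilde V$ with some $\lambda\in(\rho/\theta,\kappa)$ and all small $\varepsilon$. Choose $\varepsilon$ and $s''>s$ so that also $s''/((1-\varepsilon)\kappa)<r$, and take $s'=s/2$.

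Suppose that $I_n\in\mathcal N(b_n)$ and that (i)–(iii) hold at step $n$. We claim that $I_{n+1}\in\mathcal N(b_{n+1})$ once $n$ exceeds a nonrandom bound. By (i), all sample points lie in $\{q_a\le r\}$, so we may replace $V$ by $\tilde V$. Subtract the constant $\beta_nV(0)$ from $U$. By (9), $U\ge c|z|^2-K$ everywhere and $U\le K$ for $|z|\le1$. Thus $Z_n\ge c$ by (iii).

It follows, using (ii) in the case of $\nu_n$, that the region $|z|^2/2>s\beta_n/4$ contributes only $O(e^{-c\beta_n})$ to the moments of order at most two of $\nu_n$ and $\mu_n$. Apply (10) to $\chi$, $\chi z$ and $\chi zz^T$, with $\chi$ as above. We find that the mean and covariance of $z$ under $\nu_n$ are within $O(e^{-c\beta_n})$ of their values for the exact step.

By (8), the exact covariance of $z$ has eigenvalues bounded away from $0$ and $\infty$. Hence $P_{n+1}$ and $P_{n+1}m_{n+1}$ differ from their exact values by $O(b_ne^{-c\beta_n})=O(\beta_n/b_n)$. So (8) still holds, and Lemma 2 proves the claim.

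For large $n$, the event that (i)–(iii) hold at all steps after $n$ has positive probability and is independent of $I_{n+1}$. It remains to show that $I_{n+1}\in\mathcal N(b_{n+1})$ has positive probability. Consider the $2k$ points on the coordinate axes at distance $(k/b_{n+1})^{1/2}$ from $0$. With equal masses they have mean $0$ and covariance $\mathrm{Id}/b_{n+1}$.

If $\theta=1$, the weights $f^{\beta_n}I_n^{\theta-1}$ at these points have bounded ratios. If $\theta<1$, the proof of Theorem 7 shows, without using (B), that $m_n$ and $t_nP_n$ are almost surely bounded. So on an event of probability at least $1/2$, the ratios are at most $\exp(K\beta_n^{1/2})$.

Distribute the $N_n$ sample points among the $2k$ locations in inverse proportion to the weights, rounding to integers. Each location receives at least $e^{s\beta_n/2}$ points, so their total masses agree up to a factor $1+o(1)$. The resulting fit lies in $\mathcal N(b_{n+1})$. By continuity, so does the fit for an open set of samples, and this set has positive conditional probability. □

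COROLLARY 9. *Assume* (A), (B), (C) *and $\kappa<\infty$. If $\rho(a,s/\kappa)>\kappa/u$ for every false mode, the sampled chain succeeds almost surely from every start. If $\rho(a,s/\kappa)<\kappa/u$ for some false mode, it fails with positive probability from every start.*

**5. Chaining without smoothness.** We return to the exact chain (1). At a cusp the precision builds up faster, and geometric cooling is no longer enough. For $0<\eta\le1$, let $\mathcal H_\eta$ consist of those $f$ with $f(x)=O(|x|^{-c})$ and $|V(x)-V(y)|\le L|x-y|^\eta$ for some $c,L>0$.

THEOREM 10. *The chain* (1) *succeeds for every $f\in\mathcal H_\eta$ and every start if and only if $\liminf t_nB_n^{2/\eta}=0$.*

PROOF. Consider a density on $\mathbb R$ proportional to $e^{-y^2/2-W(y)}$, where $W$ has $\eta$-Hölder constant $\ell$. We claim that its variance is at least $(1+K\ell)^{-2/\eta}$, with $K$ depending only on $\eta$.

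For small $\ell$ the variance is $1+O(\ell)$, because $|e^{W(0)-W(y)}-1|\le\ell|y|^\eta e^{|y|^\eta}$. In general put $r=\min(1,\ell^{-1/\eta})$. On the interval of length $r$ leading from any $y$ toward the origin, the density is at least $e^{-3/2}$ times its value at $y$. So the density is bounded by $e^{3/2}/r$, and the variance is at least $cr^2$. These two bounds prove the claim.

Rescale the claim and apply it to the conditional laws of $\nu_n$ on the lines in any given direction. Since a variance is at least the mean conditional variance, we get

$$\|P_{n+1}\|^{\eta/2}\le\|P_n\|^{\eta/2}+KL\beta_n,$$

so $\|P_n\|=O(B_n^{2/\eta})$. The first paragraph of the proof of Theorem 1 did not use smoothness, and (6) holds on using the radius $t_n^{1/\eta}$. Taking $x\in M_f$ in (6) gives $v\le K\liminf t_nB_n^{2/\eta}$. This proves sufficiency.

Conversely, suppose that $t_nB_n^{2/\eta}\ge c_1>0$ for $n\ge2$. Let $\sigma(\ell)^2\mathrm{Id}$ be the covariance of the density proportional to $\exp(-|z|^2/2-\ell|z|^\eta)$ on $\mathbb R^k$. Integration by parts gives $k\sigma^2=k-\eta\ell E|z|^\eta$. Thus $(\sigma^{-\eta}-1)/\ell$ is positive and has a positive limit as $\ell\to0$. By rescaling, it also has a positive limit as $\ell\to\infty$. So $\sigma^{-\eta}\ge1+2c_2\ell$ for some $c_2>0$.

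Choose $r\ge1$ with $r^2c_1c_2^{2/\eta}\ge4$, and let

$$V(x)=\min\{1+|x|^\eta,\ 2\,\big||x|-2r\big|^\eta\}.$$

Then $f\in\mathcal H_\eta$, $V(0)=1$ and $V=1+|x|^\eta$ for $|x|\le r$. Start at $N(0,\mathrm{Id}/p_1)$. By symmetry, $I_n=N(0,\mathrm{Id}/p_n)$ for some $p_n$.

Suppose $\beta_n\le r^2p_n/4$, and put $z=p_n^{1/2}x$ and $\ell=\beta_np_n^{-\eta/2}$. Replacing $V$ by $1+|x|^\eta$ changes the integrals of $1$ and $|z|^2$ against $e^{-\beta_n(V-1)-|z|^2/2}$ by $O(e^{-p_n/8})$. After the replacement these integrals are at least $c(1+\ell)^{-(k+2)/\eta}$, and $\ell=O(p_n)$. So, for $p_n$ large,

$$p_{n+1}^{\eta/2}\ge(p_n^{\eta/2}+2c_2\beta_n)(1-O(1/p_n))\ge p_n^{\eta/2}+c_2\beta_n.$$

If $p_1$ is large, induction gives $p_n^{\eta/2}\ge p_1^{\eta/2}+c_2B_n$, and the choice of $r$ maintains $\beta_n\le r^2p_n/4$. The chain therefore converges to $0\notin M_f$. □

**6. Comments and an example.** Take $k=1$ and, up to an additive constant,

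$$V(x)=x^2/2-\gamma x^3/3+x^4/4,\qquad\gamma>3/\sqrt2.$$

Conditions (A) and (B) hold and the only false mode is $0$. The ratio in (2) is $-1+2\gamma x/3-x^2/2$, so $\rho^*=2\gamma^2/9-1$. This can be made arbitrarily small, and adding $|y|^2/2$ in further coordinates does not change it. By Theorems 1 and 3, a schedule works from every start for all $f$ satisfying (A) and (B) if and only if $\tau=0$.

For $\gamma=3$ we have $\alpha^*=1/2$. The exact chain with $t_n=3^{-n}$ succeeds from every start. If one step is inserted geometrically between each pair, the ratio becomes $3^{-1/2}>1/2$ and the chain fails from an open set of starts. Evans suggests inserting steps as a check on a computation. For the modified chain, the finer run can be the one that is wrong.

Now keep $\gamma=3$, $t_n=3^{-n}$ and $u=1$, and use samples of size about $\exp(s3^n)$. Then $\kappa=1/2$ and $\rho(0,r)=1-\frac12(2-\sqrt{2r})_+^2$. By Corollary 9, success is almost sure when $s>1/4$, and failure has positive probability from every start when $s<1/4$.

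Fast cooling does not make the search cheap. Under (C), the first $n$ steps use $\exp\{(s+o(1))/t_n\}$ function values. Measured against function evaluations, the temperature falls logarithmically, as in Hajek's theorem. What must be geometric, when $u=1$, is the drop between successive fits.

Raising $u$ is a substitute for this. Under (A)–(C), with finitely many false modes and $s$ large, the sufficient condition in Corollary 9 becomes $\alpha/u<\alpha^*$. So even $t_n=n^{-2}$ succeeds when $u>1/\alpha^*$ and $s$ is large enough.

We have not decided the cases of equality in Corollaries 4 and 9. Nor have we treated smooth functions with tied nonglobal critical values, or bounded sample sizes.
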